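\documentclass[reprint,nofootinbib,secnumarabic,amssymb,nobibnotes,aps,prx]{revtex4-2}

\usepackage{amsmath,amsfonts,amssymb,amsthm,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\calN}{\mathcal{N}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\mar}{mar}
\DeclareMathOperator{\IC}{IC}
\DeclareMathOperator{\err}{err}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The Voltage Cost of Computation in Nonlinear Resistive Networks\\ with Boltzmann-Limited Elements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Networks of monotone resistors can approximate every monotone, shift-equivariant function if their elements may switch arbitrarily sharply. A Shockley diode cannot: its differential conductance changes by at most a factor $e$ per thermal voltage $\tau=k_BT/q$. We determine the cost of this \emph{Boltzmann limit} for static networks of monotone two-terminal elements that obey it and are read at one output node. Size, topology and parameter values are unrestricted. First, we prove that the necessary input swing grows linearly with the number $n$ of inputs. For all large $n$ there are a monotone Boolean function, computable by Gaussian elimination, and an input distribution under which no network correlates positively with the function unless the swing exceeds $cn\tau$, for a small absolute constant $c>0$. A swing $O(n\tau)$ suffices for every monotone Boolean function. A barrier of order $n\tau/\log n$ holds even for a function that $O(n)$ arbitrarily sharp diodes compute. Approximating all monotone, shift-equivariant functions to a small relative error $\epsilon$ requires a swing of order $n\tau/\epsilon$, which Shockley diodes with one battery attain up to a factor $O(\log\log(1/\epsilon))$. Second, we find the cost exactly for thermally broadened elements, a subclass that contains Ohmic resistors and Shockley diodes. At large swing, the least voltage lost in computing a monotone Boolean function equals $\tau$ times the order-two R\'enyi information complexity of its Karchmer--Wigderson game under product distributions. Both results follow from a maximum principle for ensembles of inputs.
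\end{abstract}

\maketitle

\section{Introduction}

Resistive networks are candidates for low-power machine learning. They compute by settling into an electrical equilibrium, and they can be trained from local voltage measurements \cite{Kendall2020,Dillavou2024}. The power they draw grows with the voltages applied to them. It is therefore important to know how much voltage a given computation needs.

The known expressivity theorems leave this open. Van Waarde, Scellier and Nguyen \cite{vanWaarde2026} showed that networks of monotone two-terminal elements compute monotone, shift-equivariant functions, and that they approximate every such function on compact sets. Scellier and Mishra \cite{Scellier2025} obtained universal approximation with ideal diodes and controlled sources. Both results use arbitrarily sharp nonlinearities. The construction in \cite{vanWaarde2026} has exponential characteristics $e^{\lambda v}$, where $\lambda$ grows with the accuracy and with the number of inputs.

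In a junction diode, $\lambda$ is not a design parameter. It is at most $1/\tau$, where $\tau=k_BT/q$ is about $26$ mV at room temperature. A circuit can be made effectively sharper by applying larger voltages. One might hope to avoid this by using more elements, feedback, or better shaped characteristics. We ask two questions: \emph{how large a voltage swing is needed when the network is otherwise unrestricted, and which property of the task determines it?}

Our first main contribution is a voltage barrier that is linear in the number $n$ of inputs. Its only additional assumption is that the differential conductance of each element changes by at most a factor $e$ per $\tau$. Below a swing of order $n\tau$, there is a monotone classification task on which no network beats a constant predictor in mean squared error (Theorem~\ref{t:barrier}). Below order $n\tau/\log n$, this happens even for a task that a network of $O(n)$ sharp diodes solves. For approximation to a small relative error $\epsilon$, the necessary swing is of order $n\tau/\epsilon$, and this is sharp up to a doubly logarithmic factor in $1/\epsilon$ (Theorem~\ref{t:approx}). At a fixed temperature and supply voltage, monotonicity and shift equivariance are thus far from the only limitations.

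Our second main contribution is an exact law for a class of elements that includes Ohmic resistors and Shockley diodes. In the Karchmer--Wigderson game \cite{KW1990}, one player holds an accepted input, the other holds a rejected input, and they must find a bit on which the first exceeds the second. We prove that, at large swing, the best network loses exactly $\tau$ of its swing for each nat of information that the players must reveal (Theorem~\ref{t:law}). Here information is of R\'enyi order two and the two inputs are independent.

Both contributions rest on a maximum principle (Theorem~\ref{t:max}). The classical comparison principle relates the responses to two input vectors. Ours relates the responses to two ensembles of input vectors, and it passes through Kirchhoff's current law without loss. This is why the size of the network never enters.

The practical need for amplification in physical networks has been discussed in \cite{Kendall2020,Stuhlmuller2026}, and networks with realistic diodes have been simulated in \cite{Osana2026}. For transistor logic, where each gate restores the signal, the minimum supply voltage is a constant multiple of $\tau$ \cite{Meindl2000}. Information also bounds the heat released by a computation \cite{Wolpert2020}, which is a different resource. We know of no published lower bound of order $n\tau$ on the swing of networks of unrestricted size.

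Several tools come from complexity theory. The hard tasks follow the lifting constructions of \cite{RazMcKenzie1999,GoosPitassi2018}. We analyze them with Sherstov's pattern matrices \cite{Sherstov2011}, as was done for monotone formulas and span programs in \cite{RPRC2016,PitassiRobere2017}. The relation between formulas and effective resistances appears in \cite{JefferyKimmel2017}, and randomized algorithms are turned into resistor graphs in \cite{Cornelissen2025}. For bilinear forms, quadratic norms and two inputs, our maximum principle is akin to Donoghue's interpolation theorem \cite{Donoghue1967}.

The paper is organized as follows. Section~\ref{sec:model} describes the circuits and Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:max} proves the maximum principle. Section~\ref{sec:barrier} establishes the barrier, and Section~\ref{sec:law} the exact law. Section~\ref{sec:approx} treats function approximation, and Section~\ref{sec:concl} concludes. Appendix~\ref{app:prelim} states the outside results on Fourier analysis and graphs that we use.

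\section{Modeling of resistive circuits at positive temperature}
\label{sec:model}

We use the model of \cite{vanWaarde2026}. A \emph{network} is a finite connected graph with input nodes, hidden nodes and one output node. Each branch has a current-voltage characteristic $g:\R\to\R$ that is continuously differentiable, satisfies $g'>0$, and has a zero. Its antiderivative, the co-content, is then strictly convex and coercive. The zero need not be at the origin, so a branch may contain a battery.

The input potentials $x$ are prescribed. At every other node $k$, the potentials $p$ satisfy Kirchhoff's current law
\begin{equation}
\label{KCL}
\sum_{k'\sim k} g_{kk'}(p_{k'}-p_k)=0.
\end{equation}
Here $g_{kk'}$ is $g$ or $v\mapsto -g(-v)$, according to the orientation of the branch. The solution is the unique minimizer of the total co-content \cite[Sec.~2]{vanWaarde2026}. We write $F(x)$ for the output potential. The map $F$ is nondecreasing in each input and satisfies $F(x+c\ones)=F(x)+c$ \cite[Sec.~7]{vanWaarde2026}. Functions with these two properties are called \emph{topical}. They satisfy
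\begin{equation}
\label{topical}
F(x)-F(y)\le\max_i\,(x_i-y_i).
\end{equation}

Fix $\tau>0$, and let $\sigma(v):=1/(1+e^{-v})$.

\begin{definition}
A characteristic $g$ is \emph{Boltzmann-limited} if
\begin{equation*}
|\ln g'(v)-\ln g'(w)|\le |v-w|/\tau\quad\text{for all } v,w\in\R.
\end{equation*}
It is \emph{thermal} if it is a pointwise limit of finite sums
\begin{equation*}
c+\sum_j m_j\,\sigma\big((v-r_j)/\tau\big),\qquad m_j\ge0.
\end{equation*}
A network has either property if all its branches do.
\end{definition}

Both properties are unchanged by reversing a branch, adding a battery, or multiplying $g$ by a positive number. In particular, they are preserved by the parameter updates of contrastive learning and equilibrium propagation. Thermal characteristics are Boltzmann-limited. Indeed, $|\sigma''|\le\sigma'$, and the resulting inequality
\begin{equation*}
g(v+\delta)-g(v)\le e^{|v-w|/\tau}\big(g(w+\delta)-g(w)\big),\quad\delta>0,
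\end{equation*}
passes to pointwise limits.

\begin{remark}
Thermal characteristics are monotone characteristics broadened by the Fermi function. Take $\tau=1$. Ohmic resistors are thermal, since $v=\int(\sigma(v-r)-\sigma(-r))\,dr$. So is the \emph{Shockley diode} $g(v)=I_s(e^{v}-1)$, since $e^v=\lim_{r\to\infty}e^r\sigma(v-r)$. So are diodes of ideality factor $m>1$, since $e^{v/m}$ is proportional to $\int\sigma(v-r)e^{r/m}dr$. A general Boltzmann-limited characteristic need not be analytic. Ideal diodes and sharp breakdown devices belong to neither class.
\end{remark}

Our constructions use the gates
\begin{equation}
\label{gate}
(u,u')\mapsto \pm\tau\ln\big(\pi e^{\pm u/\tau}+(1-\pi)e^{\pm u'/\tau}\big),
\end{equation}
where $0<\pi<1$ and the same sign is taken throughout. The next lemma adapts the scaling argument of \cite[Sec.~7]{vanWaarde2026}. Its proof is in Appendix~\ref{app:diodes}.

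\begin{lemma}
\label{l:diodes}
Let $f:\R^n\to\R$ be computed by a feedforward circuit of $s\ge1$ gates \eqref{gate}. On any finite set of inputs, $f$ is approximated arbitrarily well by networks of at most $2s+n-1$ Shockley diodes.
\end{lemma}

\section{The problem of computing with a limited voltage swing}
\label{sec:problem}

Let $A,B\subseteq\R^n$ be finite and nonempty. The \emph{margin} of a network on these sets is
\begin{equation*}
\mar(F;A,B):=\min_{x\in A}F(x)-\max_{y\in B}F(y).
\end{equation*}
It is positive precisely when some threshold lies below all outputs on $A$ and above all outputs on $B$.

A \emph{Boolean task} is a pair of nonempty sets $A,B\subseteq\{0,1\}^n$ such that every $(x,y)\in A\times B$ has an index $i$ with $x_i=1$ and $y_i=0$. A nonconstant monotone Boolean function $\varphi$ gives the task $A=\varphi^{-1}(1)$, $B=\varphi^{-1}(0)$. Any nonconstant Boolean function gives a task on $2n$ bits if each bit is supplied together with its complement.

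At \emph{swing} $W$, the bits are encoded by the potentials $0$ and $W$. By \eqref{topical}, the margin is at most $W$. We define the \emph{voltage loss} of the task as
\begin{equation}
\label{loss}
\sup_{W>0}\Big(W-\sup_F\mar(F;WA,WB)\Big).
\end{equation}
We denote it by $\Lambda_{\rm th}$ if $F$ ranges over thermal networks, and by $\Lambda_{\rm B}$ if $F$ ranges over Boltzmann-limited networks. Every swing larger than the loss allows a positive margin.

For real-valued targets, we define the worst-case error
\begin{equation*}
\err(n,W):=\sup_f\,\inf_F\max_{x\in[0,W]^n}|f(x)-F(x)|,
\end{equation*}
where $f$ ranges over topical functions and $F$ over Boltzmann-limited networks. If all monotone elements were allowed, the loss and the error would both vanish, by \cite{vanWaarde2026}.

\section{A maximum principle for ensembles of inputs}
\label{sec:max}

In this section, $A$ and $B$ are disjoint, nonempty finite sets whose elements label input vectors. Different labels may carry the same vector. Solving the network for each label turns the potential of node $k$ into a function $p_k:A\cup B\to\R$.

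Fix an exponent $\alpha\in(1,2]$ and a voltage $\tau_0>0$, and put
\begin{equation*}
\kappa:=2/\alpha-1.
\end{equation*}
We write $\|\cdot\|_{\alpha,\mu}$ for the $L^\alpha$ norm under a probability distribution $\mu$, and omit $\mu$ when it is uniform.

\begin{definition}
A \emph{test form} is a map $\Psi:\R^A\times\R^B\to[0,\infty)$ that is a seminorm in each argument. For $u:A\cup B\to\R$, we set
\begin{equation}
\label{defN}
\calN(u):=\max_{a,b\ne0}\frac{\Psi(a,b)}{\|a\,e^{-u/2\tau_0}\|_\alpha\,\|b\,e^{u/2\tau_0}\|_\alpha}.
\end{equation}
\end{definition}

Products of functions are pointwise. The maximum exists because a test form is continuous and homogeneous.

\begin{theorem}
\label{t:max}
Suppose that either
\begin{enumerate}[label=(\alph*)]
\item the network is thermal and $\tau_0=\tau$, or
\item the network is Boltzmann-limited, $\alpha<2$, and $\tau_0\le\kappa\tau/6400$.
\end{enumerate}
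Then, for every test form, the maximum of $\calN(p_k)$ over all nodes $k$ is attained at an input node.
\end{theorem}

If $A$ and $B$ are singletons, the theorem reduces to \eqref{topical}. Larger ensembles give further constraints, which depend on the temperature.

To prove the theorem, we measure voltages in units of $\tau_0$. The first lemma compares two nodes.

\begin{lemma}
\label{l:local}
Let $(a,b)$ attain $\calN(u)>0$. Let $\mu$ and $\nu$ be the distributions on $A$ and $B$ proportional to $|ae^{-u/2}|^\alpha$ and $|be^{u/2}|^\alpha$. Suppose that $\calN(u+v)\le\calN(u)$, and let $\xi$ and $\eta$ be the values of $v$ at random points drawn from $\mu$ and $\nu$. Then, for all $r\in\R$,
\begin{equation}
\label{order}
\begin{aligned}
&\E\,\sigma(\xi-r)+\kappa\Var\sigma(\xi-r)\\
&\qquad\le\E\,\sigma(\eta-r)-\kappa\Var\sigma(\eta-r).
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
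Adding a constant to $v$ does not change $\calN(u+v)$, so we may take $r=0$. Let $X$ and $Y$ be the restrictions of $\sigma(v)$ to $A$ and $B$. For $0<h<1$, the seminorm property gives
\begin{align*}
\Psi(a,b)\le{}&\Psi((1-hX)a,b)+h\Psi(Xa,Yb)\\
&+h\Psi(Xa,(1-Y)b).
\end{align*}
Bound the first two terms with $\calN(u)$, and the third with $\calN(u+v)\le\calN(u)$. After dividing by $\Psi(a,b)$, we get
\begin{align*}
1\le{}&\|1-hX\|_{\alpha,\mu}+h\|X\|_{\alpha,\mu}\|Y\|_{\alpha,\nu}\\
&+h\|Xe^{-v/2}\|_{\alpha,\mu}\|(1-Y)e^{v/2}\|_{\alpha,\nu}.
\end{align*}
The first term is $1-h\E X+O(h^2)$. In the last term, we replace the $L^\alpha$ norms by the larger $L^2$ norms, and use $X^2e^{-v}=X-X^2$ and $(1-Y)^2e^{v}=Y-Y^2$. Letting $h\to0$ and applying the arithmetic-geometric mean inequality yields
\begin{equation}
\label{twoEX}
\begin{aligned}
2\E X\le{}&\|X\|_{\alpha,\mu}^2+\E(X-X^2)\\
&+\|Y\|_{\alpha,\nu}^2+\E(Y-Y^2).
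\end{aligned}
\end{equation}
Since $1/\alpha=\kappa+(1-\kappa)/2$, H\"older's inequality gives
\begin{equation*}
\|X\|_{\alpha,\mu}^2\le(\E X)^{2\kappa}(\E X^2)^{1-\kappa}\le\E X^2-\kappa\Var X.
\end{equation*}
The same holds for $Y$. Substitution in \eqref{twoEX} proves \eqref{order}.
\end{proof}

The second lemma turns \eqref{order} into a comparison of mean currents.

\begin{lemma}
\label{l:currents}
Let $\xi$ and $\eta$ take finitely many values and satisfy \eqref{order} for all $r$. Suppose that $g$ is thermal with $\tau=1$, or that $\ln g'$ is Lipschitz with constant at most $\kappa/6400$. Then $\E g(\xi)\le\E g(\eta)$.
\end{lemma}

The thermal case follows by dropping the variances in \eqref{order} and taking nonnegative combinations and limits. In the second case, the variances pay for the difference between $g$ and a thermal characteristic. This is the reason for taking $\alpha<2$. The details are in Appendix~\ref{app:currents}.

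\begin{proof}[Proof of Theorem~\ref{t:max}]
We may assume that $\Psi$ is not identically zero. Let $k$ be a non-input node that maximizes $\calN(p_k)$. Choose $\mu$ and $\nu$ as in Lemma~\ref{l:local}, with $u=p_k$. For each neighbor $k'$, apply Lemmas~\ref{l:local} and \ref{l:currents} to $v=p_{k'}-p_k$. This gives
\begin{equation}
\label{meancurrent}
\E_\mu\, g_{kk'}(p_{k'}-p_k)\le\E_\nu\, g_{kk'}(p_{k'}-p_k).
\end{equation}

If $\calN(p_{k'})<\calN(p_k)$, then \eqref{meancurrent} is strict. Indeed, raising $p_{k'}$ by $\delta$ on $A$ multiplies $\calN(p_{k'})$ by $e^{\delta/2}$. For small $\delta>0$, inequality \eqref{meancurrent} therefore still holds after this change, and $g_{kk'}$ is strictly increasing.

By \eqref{KCL}, both sides of \eqref{meancurrent} sum to zero over $k'$. Hence every neighbor of $k$ is also a maximizer. Since the graph is connected, some input node is a maximizer.
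\end{proof}

\section{On the voltage needed for classification}
\label{sec:barrier}

\begin{theorem}
\label{t:barrier}
There are absolute constants $c>0$ and $n_0$ with the following property. For every $n\ge n_0$ and in each case below, there are a monotone $\varphi:\{0,1\}^n\to\{0,1\}$ and distributions $\mu$ on $\varphi^{-1}(1)$ and $\nu$ on $\varphi^{-1}(0)$ such that every Boltzmann-limited network satisfies
\begin{equation}
\label{nocorr}
\E_{x\sim\mu}F(Wx)\le\E_{y\sim\nu}F(Wy)
\end{equation}
throughout the stated range of $W$.
\begin{enumerate}[label=\roman*)]
\item \label{i:tseitin} The function $\varphi$ is evaluated by Gaussian elimination over $\F_2$, and $0<W\le cn\tau$.
\item \label{i:pebbling} The function $\varphi$ has a circuit of $O(n)$ two-input AND and OR gates, and $0<W\le cn\tau/\ln n$.
\end{enumerate}
The network may have any number of additional input nodes at fixed potentials.
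\end{theorem}

By \eqref{nocorr}, the margin is never positive, so amplifying the output does not help. Moreover, under the equal mixture of $\mu$ and $\nu$, the output has nonpositive covariance with the label. Its mean squared error is therefore at least that of the best constant, whatever learning rule produced the network.

Case~\ref{i:pebbling} shows that the obstruction affects tasks that are easy for sharp diodes. For $\pi=1/2$, the gates \eqref{gate} are within $\tau\ln2$ of the maximum and the minimum. By Lemma~\ref{l:diodes}, networks of $O(n)$ diodes thus compute this $\varphi$ with margin tending to $W$ as $\tau\to0$.

Section~\ref{sec:lift} builds a test form from an unsatisfiable formula. Section~\ref{sec:formulas} applies it to two formulas.

\subsection{Test forms from unsatisfiable formulas}
\label{sec:lift}

Consider a set of clauses in Boolean variables $z_e$, $e\in E$, each involving one, two or three variables. Let $V_C(z)$ be the indicator that clause $C$ is violated. Fourier coefficients are denoted by hats (Appendix~\ref{app:prelim}).

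\begin{definition}
A \emph{witness of degree $d$} is a function $\omega:\F_2^E\to\R$ such that $\hat\omega(\varnothing)=1$, $|\hat\omega(S)|\le3^{|S|}$ for all $S\subseteq E$, and $\widehat{\omega V_C}(S)=0$ for every clause $C$ and all $|S|<d$.
\end{definition}

Introduce bits $t_{e,j}$ for $e\in E$ and $j\in\F_2^8$. A \emph{lifted clause} consists of a clause $C$ and a choice of $j_e\in\F_2^8$ and $w_e\in\F_2$ for each of its variables. It is read as the condition $C$ with
\begin{equation}
\label{subst}
z_e=t_{e,j_e}+w_e.
\end{equation}
There are at most $512^3$ lifted clauses per clause. They index the coordinates of our input vectors.

Let $A$ be the set of all choices $(j,w)=(j_e,w_e)_{e\in E}$. The Boolean vector $x(j,w)$ marks the lifted clauses that agree with this choice. Let $B$ be the set of all tables $t=(t_{e,j})$. The Boolean vector $y(t)$ marks the lifted clauses that $t$ satisfies.

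\begin{proposition}
\label{p:lift}
Suppose that there is a witness of degree $d\ge13$, and let $0<W\le(d-9)\tau/60000$. Consider a Boltzmann-limited network in which the potential of each input node is one of the following:
\begin{enumerate}[label=(\alph*)]
\item a constant;
\item equal to $h_{x_i}$ on $A$ and $h'_{y_i}$ on $B$, for some coordinate $i$ and numbers satisfying $h_k-h'_l\le W(k-l)$ for $k,l\in\{0,1\}$.
\end{enumerate}
Then the mean output over $A$ is at most the mean output over $B$.
\end{proposition}

We take $\alpha=11/6$ and the test form
\begin{equation*}
\Psi(a,b):=\big|\E\big[a(j,w)\,\omega(z)\,b(t)\big]\big|.
\end{equation*}
Here $(j,w)$ and $t$ are independent and uniform, and $z$ is given by \eqref{subst}.

\begin{lemma}
\label{l:blocks}
We have $\Psi(\ones,\ones)=1$. Moreover, $\Psi(a,b)\le K\|a\|_\alpha\|b\|_\alpha$, where
\begin{enumerate}[label=\roman*)]
\item $K=1$ in general;
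\item $K=7/8$ if $a$ or $b$ vanishes on at least half of its domain;
\item $K=27\cdot2^{-d}$ if, for some $i$, $a$ is supported on $\{x_i=1\}$ and $b$ on $\{y_i=0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim holds because $z$ is uniform. For the bounds, we combine the pattern matrix calculation of \cite{Sherstov2011} with hypercontractivity.

For $S\subseteq E$, let $P_S$ be the orthogonal projection onto functions of the form $\chi_S(w)\phi(j_S)$, where $j_S=(j_e)_{e\in S}$. Let $Q_S$ be the projection onto the span of the $256^{|S|}$ characters $\prod_{e\in S}(-1)^{t_{e,j_e}}$. Write $P_Sa=\chi_S(w)\phi(j_S)$, and let $\hat b(S,j_S)$ be the coefficients of $b$ at these characters. By the Cauchy--Schwarz inequality,
\begin{align*}
|\E[a\,\chi_S(z)\,b]|&=|\E_{j_S}[\phi(j_S)\hat b(S,j_S)]|\\
&\le16^{-|S|}\|P_Sa\|_2\|Q_Sb\|_2.
\end{align*}
The ranges of $P_S$ and $Q_S$ are spanned by characters of degrees at most $9|S|$ and $|S|$, respectively. Let $T$ be the noise operator with $\rho^2=5/6$, and put $a_S:=\|P_STa\|_2$ and $b_S:=\|Q_STb\|_2$. Since $3\rho^{-10}/16<1/2$,
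\begin{equation}
\label{onelevel}
3^{|S|}\,|\E[a\,\chi_S(z)\,b]|\le2^{-|S|}a_Sb_S.
\end{equation}
The $P_S$ are mutually orthogonal, and so are the $Q_S$. As $\alpha=1+\rho^2$, inequality \eqref{bonami} gives
\begin{equation}
\label{sumsquares}
\sum_Sa_S^2\le\|a\|_\alpha^2,\qquad\sum_Sb_S^2\le\|b\|_\alpha^2.
\end{equation}
Expanding $\omega$ in characters gives $\Psi(a,b)\le\sum_S2^{-|S|}a_Sb_S$, which proves i).

If $b$ vanishes on half of $B$, then $b_\varnothing=|\E b|\le2^{-5/11}\|b\|_\alpha$ by H\"older's inequality. Hence
\begin{equation*}
\sum_S4^{-|S|}b_S^2\le\Big(\tfrac14+\tfrac34\,2^{-10/11}\Big)\|b\|_\alpha^2\le\big(\tfrac78\big)^2\|b\|_\alpha^2.
\end{equation*}
The same argument applies to $a$. This proves ii).

In case iii), let $C$ be the clause underlying coordinate $i$. If $x_i=1$ and $y_i=0$, then $z$ violates $C$. We may therefore replace $\omega$ by $\omega V_C$. The Fourier coefficients of $V_C$ lie on sets of size at most three, and their absolute values sum to one. Thus $|\widehat{\omega V_C}(S)|\le27\cdot3^{|S|}$. These coefficients vanish for $|S|<d$, so iii) follows from \eqref{onelevel} and \eqref{sumsquares}.
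\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:lift}]
Define $\tau_0$ by $e^{W/2\tau_0}=2^{d-9}$. Then $\tau_0\le\tau/70400$. Since $\kappa=1/11$, Theorem~\ref{t:max}(b) applies. By Lemma~\ref{l:blocks}, constant functions have $\calN=1$, attained at $(\ones,\ones)$.

Let $u$ be an input potential of type (b). Given $a$ and $b$, put $\tilde a:=ae^{-u/2\tau_0}$ and $\tilde b:=be^{u/2\tau_0}$. Let subscripts $k$ and $l$ denote multiplication by the indicators of $\{x_i=k\}$ and $\{y_i=l\}$. With all norms in $L^\alpha$,
\begin{equation*}
\|a_k\|\,\|b_l\|\le2^{(d-9)(k-l)}\|\tilde a_k\|\,\|\tilde b_l\|.
\end{equation*}
The sets $\{x_i=1\}$ and $\{y_i=0\}$ have density at most $1/2$. Applying Lemma~\ref{l:blocks} to the four terms $\Psi(a_k,b_l)$ gives
\begin{align*}
\Psi(a,b)\le{}&\tfrac78\big(\|\tilde a_0\|\|\tilde b_0\|+\|\tilde a_1\|\|\tilde b_1\|\big)\\
&+\big(2^{9-d}+\tfrac{27}{512}\big)\|\tilde a\|\|\tilde b\|.
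\end{align*}
Since $\alpha\le2$, we have $\|\tilde a_0\|^2+\|\tilde a_1\|^2\le\|\tilde a\|^2$, and likewise for $\tilde b$. Also, $2^{9-d}+27/512\le1/8$. Therefore $\calN(u)\le1$.

By Theorem~\ref{t:max}, the output potential $p$ satisfies $\calN(p)\le1=\calN(0)$. Apply Lemma~\ref{l:local} with $u=0$, $v=p$ and $(a,b)=(\ones,\ones)$, so that $\mu$ and $\nu$ are uniform. Lemma~\ref{l:currents} with $g(v)=v$ then gives the claim.
\end{proof}

\subsection{Two formulas and the proof of Theorem~\ref{t:barrier}}
\label{sec:formulas}

The two witnesses below are standard in proof complexity \cite{Grigoriev2001,deRezende2020}. We verify the properties that we need.

\begin{proof}[Proof of Theorem~\ref{t:barrier}]
In each case we give a formula with $O(m)$ clauses, a witness, and a monotone $\varphi$ that accepts all $x(j,w)$ and rejects all $y(t)$. We take $m$ proportional to $n$, and repeat a coordinate to obtain exactly $n$ inputs. The theorem then follows from Proposition~\ref{p:lift} with $h_k=h'_k=Wk$.

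For case~\ref{i:tseitin}, take a cubic expander on $m$ vertices (Appendix~\ref{app:prelim}), with a variable $z_e$ for each edge. Choose $c_v\in\F_2$ with $\sum_vc_v=1$. Write each equation $\sum_{e\ni v}z_e=c_v$ as four clauses. Let $s_v(z)$ be $1$ if this equation holds and $-1$ otherwise, and set
\begin{equation*}
\omega:=\sum_{|U|<m/2}\ \prod_{v\in U}s_v.
\end{equation*}
The term indexed by a vertex set $U$ is $\pm\chi_{\partial U}$, where $\partial U$ is the set of edges leaving $U$. These cuts are distinct because the graph is connected. Hence $\hat\omega(\varnothing)=1$ and $|\hat\omega(S)|\le1$.

If a clause $C$ at $v$ is violated, then $s_v=-1$. The terms indexed by $U\not\ni v$ and $U\cup\{v\}$ then cancel, and only sets of size $m/2-1$ remain. Their cuts have $\Omega(m)$ edges. Multiplication by $V_C$ lowers degrees by at most three, so $\omega$ is a witness of degree $\Omega(m)$.

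Call a lifted parity equation present in an input vector if its four lifted clauses are all marked. Let $\varphi=1$ if the present equations are inconsistent. This function is monotone. The equations present in $x(j,w)$ sum to $0=1$, while those present in $y(t)$ are solved by $t$.

For case~\ref{i:pebbling}, take an acyclic graph with at most $m$ vertices and in-degree at most two, with a vertex $o$ that cannot be pebbled with $k=\Omega(m/\ln m)$ pebbles (Appendix~\ref{app:prelim}). There is a variable $z_v\in\{0,1\}$ for each vertex. Write $z_S:=\prod_{v\in S}z_v$, and let $N(v)$ be the set of predecessors of $v$. The clauses have the violation indicators $z_{N(v)}(1-z_v)$, one for each $v$, and $z_o$.

Call a vertex set reachable if it is obtained from $\varnothing$, through sets of size at most $k$, by adding or removing vertices whose predecessors are all present. No reachable set contains $o$. Define a linear functional $D$ on multilinear polynomials of degree at most $k$ by $D(z_S)=1$ if $S$ is reachable, and $D(z_S)=0$ otherwise. For $|S|\le k-3$, the sets $S\cup N(v)$ and $S\cup N(v)\cup\{v\}$ are both reachable or both unreachable. Hence $D(z_SV_C)=0$ for every clause $C$. Now set
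\begin{equation*}
\omega:=\sum_{|S|\le k}D(\chi_S)\chi_S.
\end{equation*}
We have $D(1)=1$, and $|D(\chi_S)|\le3^{|S|}$ since $\chi_S=\prod_{v\in S}(1-2z_v)$. For $|S|\le k-3$, we have $\widehat{\omega V_C}(S)=D(V_C\chi_S)=0$. So $\omega$ is a witness of degree $k-2$.

The circuit for $\varphi$ has a gate for each triple $(v,j_v,w_v)$. It is true if some lifted clause of $v$ with this choice is marked and the gates of the predecessors, with the choices in that clause, are true. The output is true if some gate $(o,j_o,w_o)$ is true and the corresponding lift of the last clause is marked. This takes $O(m)$ two-input gates. By induction along the graph, the circuit accepts $x(j,w)$. On $y(t)$, a true gate implies $t_{v,j_v}+w_v=1$, again by induction. Hence the circuit rejects $y(t)$.
\end{proof}

\section{Voltage loss as information}
\label{sec:law}

\subsection{The exact law}

Let $A,B\subseteq\R^n$ be finite and nonempty. Alice holds $x\in A$ and Bob holds $y\in B$. A \emph{protocol} $\Pi$ is a finite binary tree in which each inner vertex belongs to one player. That player picks a child at random, with probabilities that depend on the player's own input. Each leaf $\ell$ is labeled by an index $i(\ell)$. It is reached with probability $a_\ell(x)b_\ell(y)$, where $a_\ell$ and $b_\ell$ are the products of Alice's and Bob's probabilities along the path.

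For independent inputs $x\sim\mu$ and $y\sim\nu$, set
\begin{equation*}
I_\alpha(\Pi;\mu,\nu):=\frac{\alpha}{\alpha-1}\ln\sum_\ell\|a_\ell\|_{\alpha,\mu}\|b_\ell\|_{\alpha,\nu}.
\end{equation*}
This is Sibson's mutual information of R\'enyi order $\alpha$ between the inputs and the leaf. It is at least the Shannon mutual information \cite{Sibson1969,Verdu2015}.

A protocol \emph{solves} a Boolean task if, for every pair of inputs, it ends with $x_{i(\ell)}=1$ and $y_{i(\ell)}=0$ with probability one. The \emph{information complexity} of the task is
\begin{equation*}
\IC_\alpha:=\sup_{\mu,\nu}\ \inf_{\Pi\text{ solves the task}}I_\alpha(\Pi;\mu,\nu).
\end{equation*}

\begin{theorem}
\label{t:law}
For every Boolean task,
\begin{equation*}
\Lambda_{\rm th}=\tau\IC_2 .
\end{equation*}
The supremum in \eqref{loss} defining $\Lambda_{\rm th}$ is approached as $W\to\infty$, and its value is the same for networks of Shockley diodes alone. Moreover,
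\begin{equation*}
\frac{\tau\IC_{3/2}}{28800}\le\Lambda_{\rm B}\le\tau\IC_2.
\end{equation*}
\end{theorem}

A reference potential does not change $\Lambda_{\rm th}$, since a constant coordinate does not change $\IC_2$.

We derive the theorem from a formula for the best margin on arbitrary real data. Define
\begin{equation*}
Z(\Pi;\mu,\nu):=\sum_\ell\|a_\ell e^{-x_{i(\ell)}/2\tau_0}\|_{\alpha,\mu}\|b_\ell e^{y_{i(\ell)}/2\tau_0}\|_{\alpha,\nu},
\end{equation*}
and let $Z_{\alpha,\tau_0}(A,B):=\sup_{\mu,\nu}\inf_\Pi Z(\Pi;\mu,\nu)$, where $\Pi$ ranges over all protocols.

\begin{proposition}
\label{p:margin}
Under either hypothesis of Theorem~\ref{t:max},
\begin{equation}
\label{marginbound}
\mar(F;A,B)\le-2\tau_0\ln Z_{\alpha,\tau_0}(A,B).
\end{equation}
For $\alpha=2$ and $\tau_0=\tau$, networks of Shockley diodes come arbitrarily close to equality.
\end{proposition}

Call a function $M$ on $(0,\infty)^n$ \emph{series-parallel} if it is built from positive multiples of the coordinates by sums $M_1+M_2$ and parallel sums $M_1\!:\!M_2=(1/M_1+1/M_2)^{-1}$ \cite{AndersonDuffin1969}. Dividing every subexpression by its value at $\ones$ turns these operations into weighted arithmetic and harmonic means. Hence Lemma~\ref{l:diodes} applies to $\tau\ln M(e^{x/\tau})$, up to an additive constant that does not affect margins.

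\begin{proof}[Proof of Proposition~\ref{p:margin}]
Take $\tau_0=1$, and regard $A$ and $B$ as disjoint sets of labels. Define
\begin{equation*}
\Psi(a,b):=\inf_\Pi\sum_\ell\|a\,a_\ell e^{-x_{i(\ell)}/2}\|_\alpha\|b\,b_\ell e^{y_{i(\ell)}/2}\|_\alpha.
\end{equation*}
This is absolutely homogeneous in each argument. To bound $\Psi(a+a',b)$, let Alice first choose between a protocol for $(a,b)$ and one for $(a',b)$, with probabilities proportional to $|a(x)|$ and $|a'(x)|$. This proves subadditivity in $a$, and the argument for $b$ is the same. So $\Psi$ is a test form.

The protocol with one leaf, labeled $i$, shows that input $i$ has $\calN\le1$. By Theorem~\ref{t:max},
\begin{align*}
\Psi(a,b)&\le\|ae^{-F/2}\|_\alpha\|be^{F/2}\|_\alpha\\
&\le e^{-\mar(F;A,B)/2}\|a\|_\alpha\|b\|_\alpha.
\end{align*}
Taking $a=(|A|\mu)^{1/\alpha}$ and $b=(|B|\nu)^{1/\alpha}$ proves \eqref{marginbound}.

For the converse, let $\alpha=2$, $\tau=1$ and $\zeta>Z_{2,1}(A,B)$. Given $\mu$ and $\nu$, choose $\Pi$ with $Z(\Pi;\mu,\nu)<\zeta$. Build a series-parallel function $M(X)$ on its tree, with sums at Alice's vertices, parallel sums at Bob's vertices, and $c_\ell X_{i(\ell)}$ at the leaves. For $0\le\pi\le1$, we have $M_1\!:\!M_2\le\pi^2M_1+(1-\pi)^2M_2$. Induction on the tree, applied to $1/M$ and to $M$, gives
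\begin{align*}
1/M(e^x)&\le\sum_\ell a_\ell(x)^2e^{-x_{i(\ell)}}/c_\ell,\\
M(e^y)&\le\sum_\ell c_\ell\,b_\ell(y)^2e^{y_{i(\ell)}}.
\end{align*}
Choose
\begin{equation*}
c_\ell=\frac{\|a_\ell e^{-x_{i(\ell)}/2}\|_{2,\mu}+\delta}{\|b_\ell e^{y_{i(\ell)}/2}\|_{2,\nu}+\delta}
\end{equation*}
with $\delta>0$ small. Then
\begin{equation}
\label{averages}
\E_\mu[1/M(e^x)]<\zeta,\qquad\E_\nu[M(e^y)]<\zeta.
\end{equation}

It remains to find one $M$ that works for all inputs. Let $\mathcal K\subseteq\R^A\times\R^B$ consist of the vectors that dominate $\big((1/M(e^x))_x,(M(e^y))_y\big)$ for some series-parallel $M$. This set is convex, because convex combinations of series-parallel functions are series-parallel and $s\mapsto1/s$ is convex. Suppose that $\zeta\ones$ is not in its closure. Then some linear functional is larger on all of $\mathcal K$ than at $\zeta\ones$. Its weights are nonnegative, since $\mathcal K$ is closed upwards. Writing the weights on $A$ and $B$ as multiples of distributions $\mu$ and $\nu$ contradicts \eqref{averages}.

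Hence some functions $\ln M(e^x)$ have margin at least $-2\ln\zeta$, up to an arbitrarily small error. Lemma~\ref{l:diodes} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:law}]
Take $\tau_0=1$ and fix $\mu,\nu$. Write $Y(\Pi):=\sum_\ell\|a_\ell\|_{\alpha,\mu}\|b_\ell\|_{\alpha,\nu}$, and evaluate $Z$ on the data $(WA,WB)$. If $\Pi$ solves the task, then $Z(\Pi)=e^{-W/2}Y(\Pi)$.

Conversely, extend an arbitrary $\Pi$ as follows. At leaf $\ell$, both players announce their bit $i(\ell)$. They stop if the bits are $(1,0)$. Otherwise they run a fixed protocol with $K$ leaves that solves the task. The announcement $(k,l)$ contributes to $Y$ at most $e^{W(k-l)/2}$ times the contribution of $\ell$ to $Z$, and the continuation multiplies this by at most $K$. The extended protocol $\Pi'$ therefore solves the task and satisfies $Y(\Pi')\le(e^{W/2}+3K)Z(\Pi)$.

It follows that $W+2\ln Z_{\alpha,1}(WA,WB)$ is at most $2(1-1/\alpha)\IC_\alpha$ and tends to this value as $W\to\infty$. Now apply Proposition~\ref{p:margin}, first with $(\alpha,\tau_0)=(2,\tau)$ and then with $(3/2,\tau/19200)$. Finally, $\Lambda_{\rm B}\le\Lambda_{\rm th}$ because thermal networks are Boltzmann-limited.
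\end{proof}

\subsection{Evaluating the loss}

Deterministic protocols give a simple way of designing networks.

\begin{lemma}
\label{l:count}
Suppose that a deterministic protocol always ends with $x_{i(\ell)}-y_{i(\ell)}\ge\gamma$. Suppose also that each $x\in A$ reaches at most $R_A$ leaves as $y$ varies, and each $y\in B$ reaches at most $R_B$ leaves as $x$ varies. Then the supremum of the margins of Shockley diode networks is at least $\gamma-\tau\ln(R_AR_B)$.
\end{lemma}

\begin{proof}
The inputs that reach $\ell$ form a rectangle $A_\ell\times B_\ell$. Summing over the nonempty rectangles, the Cauchy--Schwarz inequality gives
\begin{equation*}
e^{\gamma/2\tau}Z\le\sum_\ell\sqrt{\mu(A_\ell)\nu(B_\ell)}\le\sqrt{R_AR_B}.
\end{equation*}
The claim follows from Proposition~\ref{p:margin}.
\end{proof}

\begin{corollary}
\label{c:examples}
The following hold for nonconstant functions of $n$ bits.
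\begin{enumerate}[label=\roman*)]
\item Every monotone function has $\Lambda_{\rm th}\le\tau\ln(n2^n)$.
\item The function that detects at least $k$ ones has $\Lambda_{\rm th}=\tau\ln\big(k(n-k+1)\big)$.
\item If complemented inputs are supplied, every function has $\Lambda_{\rm th}\le2\tau\ln n$, with equality for parity.
\end{enumerate}
\end{corollary}

By i), the order $n\tau$ in Theorem~\ref{t:barrier} is optimal. By iii), one inverter per input reduces the worst-case swing for Boolean classification from order $n\tau$ to $O(\tau\ln n)$. As a numerical example of ii), the majority of $99$ bits has a loss of about $0.20$ V at room temperature, however many diodes and resistors are used.

\begin{proof}
For i), let Alice announce $x$ and Bob announce a valid index. Lemma~\ref{l:count} applies with $R_A=n$ and $R_B=2^n$. For the upper bound in iii), let the players exchange bits until the first difference. Then $R_A=R_B=n$.

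For the upper bound in ii), let $e_k$ be the elementary symmetric polynomials and $M_k:=e_k/e_{k-1}$. For $k\ge2$, we have the identity of Marcus and Lopes \cite{MarcusLopes1957},
\begin{equation*}
\sum_iX_i\!:\!M_{k-1}(X_{-i})=\sum_i\frac{X_ie_{k-1}(X_{-i})}{e_{k-1}(X)}=kM_k(X),
\end{equation*}
where $X_{-i}$ omits coordinate $i$. So $M_k$ is series-parallel, and in particular nondecreasing. On an accepted input, sending all but $k$ large coordinates to zero gives $M_k\ge e^{W/\tau}/k$. On a rejected input, sending the $k-1$ largest coordinates to infinity gives $M_k\le n-k+1$.

For the lower bounds, let $\Gamma$ be a nonzero $A\times B$ matrix, and let $\Gamma_i$ be its restriction to $\{x_i=1\}\times\{y_i=0\}$. Let $a,b$ be its leading singular vectors, of Euclidean length one, and put $\mu=a^2$, $\nu=b^2$. A protocol that solves the task satisfies
\begin{equation*}
\|\Gamma\|=\sum_\ell(a\,a_\ell)^\top\Gamma(b\,b_\ell)\le\max_i\|\Gamma_i\|\,e^{I_2(\Pi;\mu,\nu)/2}
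\end{equation*}
in the spectral norm. Thus
\begin{equation}
\label{spectral}
\Lambda_{\rm th}\ge2\tau\ln\big(\|\Gamma\|/\max_i\|\Gamma_i\|\big).
\end{equation}
Following Khrapchenko \cite{Khrapchenko1971}, let $\Gamma$ mark the pairs that differ in one of the $n$ original bits. Then $\|\Gamma_i\|\le1$. In ii), $\Gamma$ describes a biregular graph with degrees $k$ and $n-k+1$, so $\|\Gamma\|^2=k(n-k+1)$. For parity, $\|\Gamma\|=n$.
\end{proof}

\begin{remark}
With complemented inputs, the best ratio in \eqref{spectral} is the general adversary bound of quantum query complexity \cite{HLS2007}. Indeed, the part of $\Gamma$ on which an original bit differs is the direct sum of the two blocks belonging to that bit and its complement. Each adversary lower bound is thus also a lower bound on the voltage loss of thermal networks.
\end{remark}

\section{Computational expressivity at positive temperature}
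\label{sec:approx}

We now give the counterpart, at fixed $\tau$, of the approximation theorem of \cite{vanWaarde2026}.

\begin{theorem}
\label{t:approx}
There are absolute constants $c'>0$ and $n_0$ such that, for all $n\ge n_0$, $W>0$ and integers $h\ge0$,
\begin{equation*}
c'\min\{W,n\tau\}\le\err(n,W)\le2^{-h}W+n\tau\ln(h+1).
\end{equation*}
The upper bound holds for networks of Shockley diodes with one battery. The lower bound remains valid if the network receives any number of inputs $\psi(x_i)$, where each $\psi:\R\to\R$ is $1$-Lipschitz.
\end{theorem}

Let $0<\epsilon<c'$. By the theorem, $\err(n,W)\le\epsilon W$ requires $W\ge c'n\tau/\epsilon$. Taking $h=\lceil\log_2(2/\epsilon)\rceil$ shows that it holds whenever
\begin{equation*}
W\ge\frac{2n\tau}{\epsilon}\ln\Big(3+\log_2\frac1\epsilon\Big).
\end{equation*}
The admissible inputs $\psi(x_i)$ include constants and the inverted inputs $-x_i$ used in \cite{Kendall2020,Scellier2025}. Inverted inputs thus remove the linear barrier for Boolean classification, but not for real-valued approximation.

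\begin{proof}
For the lower bound, take $\varphi$, $A$ and $B$ from the proof of Theorem~\ref{t:barrier}~\ref{i:tseitin}. Define the topical function
\begin{equation*}
f(x):=\max_{s\in\varphi^{-1}(1)}\ \min_{i:\,s_i=1}x_i.
\end{equation*}
Let $\Delta:=\min\{W/2,cn\tau\}$. Consider the points $\Delta(x(j,w)+\ones)$ and $\Delta y(t)$ of $[0,W]^n$. The function $f$ equals $2\Delta$ on the first family and $0$ on the second.

On the first family, lower all input potentials of the network by $\Delta$. This lowers the output by $\Delta$. An input $\psi(x_i)$ then takes the values $h_k=\psi(\Delta(k+1))-\Delta$ and $h'_l=\psi(\Delta l)$. Since $k+1\ge l$, the Lipschitz property gives $h_k-h'_l\le\Delta(k-l)$. So Proposition~\ref{p:lift} applies with swing $\Delta$. It shows that the original mean output on the first family exceeds that on the second by at most $\Delta$. Hence the error is at least $\Delta/2$ at some point.

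For the upper bound, let $f$ be topical and let $\mathcal X\subseteq[0,W]^n$ be finite. Put
\begin{equation*}
A=B=\{x-f(x)\ones\mid x\in\mathcal X\}.
\end{equation*}
The function $f$ vanishes on this set. By \eqref{topical}, every pair $(x,y)\in A\times B$ has an index with $x_i\ge y_i$. All coordinates lie in one interval of length $2W$. Divide it into $2^h$ equal cells, numbered in increasing order.

For each $i$, the players compare their $h$-bit cell numbers from the most significant bit, and stop at the first difference. They then output an index at which Alice's cell number is at least Bob's. A fixed input of either player allows at most $h+1$ outcomes per coordinate. Lemma~\ref{l:count} thus applies with $\gamma=-2^{1-h}W$ and $R_A=R_B=(h+1)^n$.

Since $F(x-f(x)\ones)=F(x)-f(x)$, the margin is minus the oscillation of $F-f$ on $\mathcal X$. Append one diode with a series battery at the output to center this difference. The error on $\mathcal X$ is then at most $2^{-h}W+n\tau\ln(h+1)$, plus an arbitrarily small amount. Both $f$ and $F$ are $1$-Lipschitz in the maximum norm, so taking for $\mathcal X$ a fine grid completes the proof.
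\end{proof}

\section{Conclusions and discussion}
\label{sec:concl}

We have shown that voltage is a computational resource in resistive networks, and that network size cannot replace it. With Boltzmann-limited elements, the worst-case swing for monotone classification is of order $n\tau$ (Thm.~\ref{t:barrier}, Cor.~\ref{c:examples}). The same order holds for approximation at any fixed, small relative error (Thm.~\ref{t:approx}). For thermal elements, the voltage lost on a Boolean task is exactly $\tau$ times an information complexity (Thm.~\ref{t:law}). The lower bounds hold for all parameter values, so they constrain every method of training these circuits.

The results have several limitations. The constants in Theorems~\ref{t:barrier} and \ref{t:approx} are extremely small, so these theorems describe scaling and give no useful numbers for present hardware. Corollary~\ref{c:examples} does give such numbers. The networks behind our upper bounds may be exponentially large and need widely spread saturation currents. The model is static and noiseless, and it excludes internal amplifiers and readouts that subtract two output potentials.

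Two quantitative questions remain open. We do not know whether the factor $\log\log(1/\epsilon)$ in the sufficient swing is necessary. We also do not know how far $\Lambda_{\rm B}$ can fall below $\Lambda_{\rm th}$ on an individual task. For circuit design, a natural next step is to determine how the required swing decreases when a limited number of amplifiers is added.

\appendix

\section{Preliminaries on Fourier analysis and graphs}
\label{app:prelim}

For $S\subseteq E$, let $\chi_S(z):=(-1)^{\sum_{e\in S}z_e}$. This character has degree $|S|$. Every $a:\F_2^E\to\R$ has an expansion $a=\sum_S\hat a(S)\chi_S$. The noise operator with parameter $\rho\in(0,1]$ is $Ta:=\sum_S\rho^{|S|}\hat a(S)\chi_S$. Bonami's hypercontractive inequality \cite{Bonami1970}, \cite[Ch.~9]{ODonnell2014} states that
\begin{equation}
\label{bonami}
\|Ta\|_2\le\|a\|_{1+\rho^2}.
\end{equation}

There is a constant $c_1>0$ such that, for every large even $m$, some cubic graph on $m$ vertices satisfies $|\partial U|\ge c_1|U|$ whenever $|U|\le m/2$ \cite{Bollobas1988}. We call it a cubic expander. It is connected.

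In the pebble game on a directed acyclic graph, a pebble may be placed on a vertex whose predecessors all carry pebbles, and may be removed at any time. There is a constant $c_2>0$ such that, for every large $m$, some graph with at most $m$ vertices and in-degree at most two has a vertex that cannot be pebbled with fewer than $c_2m/\ln m$ pebbles \cite{PTC1977}.

\section{Proof of Lemma~\ref{l:diodes}}
\label{app:diodes}

Join the input nodes by a path of $n-1$ diodes. This makes the graph connected and affects no potential. We add the gates in order, and maintain that all node potentials approximate the corresponding gate values on the given finite set.

Attach a new node to the two arguments of the next gate by diodes with saturation currents $\pi$ and $1-\pi$. If the arguments are the same node, use one diode. Let $u,u'$ be the potentials of the arguments and $p$ that of the new node. With both diodes pointing to the new node, \eqref{KCL} reads
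\begin{equation*}
\pi e^{(u-p)/\tau}+(1-\pi)e^{(u'-p)/\tau}=1.
\end{equation*}
This is \eqref{gate} with the upper sign. Reversing both diodes gives the lower sign.

To remove the loading of the earlier nodes, multiply all earlier saturation currents by $K$. For a fixed input, the total co-content is $KH_1(z)+H_2(z,p)$, where $z$ collects the earlier non-input potentials and $H_2\ge0$. Let $\bar z$ minimize $H_1$, and let $z^K$ be the new equilibrium. Then
\begin{equation*}
0\le H_1(z^K)-H_1(\bar z)\le H_2(\bar z,0)/K.
\end{equation*}
Since $H_1$ is continuous and coercive with a unique minimizer, $z^K\to\bar z$ as $K\to\infty$. Continuity of the gate completes the induction.

\section{Proof of Lemma~\ref{l:currents}}
\label{app:currents}

It remains to treat the case in which $\ln g'$ is $\varepsilon$-Lipschitz with $\varepsilon\le\kappa/6400$. In particular, $\varepsilon\le1/2$. Define
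\begin{align*}
\tilde g(v)&:=\int\big(\sigma(v-r)-\sigma(-r)\big)g'(r)\,dr,\\
V(\xi)&:=\int\Var\big[\sigma(\xi-r)\big]\,g'(r)\,dr.
\end{align*}
The integrals converge because $\sigma'(z)\le e^{-|z|}$ and $g'(r)\le g'(0)e^{|r|/2}$. The function $\tilde g$ is strictly increasing. Integrating \eqref{order} against $g'(r)$ gives
\begin{equation}
\label{integrated}
\E\tilde g(\xi)+\kappa V(\xi)\le\E\tilde g(\eta)-\kappa V(\eta).
\end{equation}
Let $m_\xi:=g^{-1}(\E g(\xi))$. We claim that
\begin{equation}
\label{claim}
|\E\tilde g(\xi)-\tilde g(m_\xi)|\le6400\,\varepsilon\,V(\xi).
\end{equation}
Together with the same bound for $\eta$, this turns \eqref{integrated} into $\tilde g(m_\xi)\le\tilde g(m_\eta)$. Hence $m_\xi\le m_\eta$, which is the assertion of the lemma.

We prove \eqref{claim} in three steps. Let $\xi'$ be an independent copy of $\xi$, and put
\begin{equation*}
J(s,t):=|g(s)-g(t)|\min\{1,|s-t|\}.
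\end{equation*}

First, consider the ratio
\begin{equation*}
R(v):=\frac{\tilde g'(v)}{g'(v)}=\int\sigma'(z)\frac{g'(v-z)}{g'(v)}\,dz.
\end{equation*}
We have $|R-1|\le\int e^{-|z|}(e^{\varepsilon|z|}-1)\,dz\le4\varepsilon$, and $\ln R$ is $2\varepsilon$-Lipschitz. Since $R\le3$, it follows that $|R(v)-R(w)|\le8\varepsilon\min\{1,|v-w|\}$. Using $\E\int_{m_\xi}^\xi g'(v)\,dv=0$, we obtain
\begin{equation}
\label{step1}
\begin{aligned}
&|\E\tilde g(\xi)-\tilde g(m_\xi)|\\
&\quad=\Big|\E\int_{m_\xi}^{\xi}\big(R(v)-R(m_\xi)\big)g'(v)\,dv\Big|\\
&\quad\le8\varepsilon\,\E J(\xi,m_\xi).
\end{aligned}
\end{equation}

Second, let $H(z):=z^2/(1+|z|)$, which is convex, and define
\begin{equation*}
\tilde J(s,t):=g'(s)\,H\Big(\frac{g(t)-g(s)}{g'(s)}\Big).
\end{equation*}
Put $z=|g(t)-g(s)|/g'(s)$. Within distance one of $s$, the function $g'$ is within a factor two of $g'(s)$. So $\min\{1,z\}$ and $\min\{1,|s-t|\}$ agree within a factor two, and $J/4\le\tilde J\le2J$. Since $g(m_\xi)=\E g(\xi')$, Jensen's inequality gives $\tilde J(s,m_\xi)\le\E\tilde J(s,\xi')$ for every $s$. Therefore
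\begin{equation}
\label{step2}
\E J(\xi,m_\xi)\le8\,\E J(\xi,\xi').
\end{equation}

Third, for $s<t$,
\begin{align*}
&\int\big(\sigma(t-r)-\sigma(s-r)\big)^2g'(r)\,dr\\
&\quad=\int_s^t\!\!\int_s^t\!\!\int\sigma'(v-r)\sigma'(w-r)g'(r)\,dr\,dw\,dv.
\end{align*}
Restrict the integral to $|r-v|\le1$ and $|w-v|\le1$. There the integrand is at least $\sigma'(1)\sigma'(2)e^{-1/2}g'(v)\ge g'(v)/100$. The range of $r$ has length two, and that of $w$ has length at least $\min\{1,t-s\}$. So the integral is at least $J(s,t)/50$. A variance is half the mean squared difference of two independent copies, and thus
\begin{equation}
\label{step3}
\E J(\xi,\xi')\le100\,V(\xi).
\end{equation}
Combining \eqref{step1}, \eqref{step2} and \eqref{step3} proves \eqref{claim}, and with it the lemma.

\end{document}
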